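# Adding up reasons takes ℵ₁ axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many axioms it takes to say, in quantified preference logic, that a fixed number $n\ge2$ of reasons combine additively. An axiom may use countable conjunctions and an initial block of universal second-order quantifiers. An explicit sequence of $\omega_1$ Archimedean axioms, each strictly stronger than its predecessors, characterizes additivity in utility models of every cardinality. No countable set of axioms does so. Indeed, additive representability is complete analytic already for symmetric, strictly increasing total preorders on $\mathbb N^n$.

## 1 Introduction

Osherson and Weinstein (2012a,b) study preferences that rest on several reasons, each measured by its own utility scale. Suppose that you rank jobs by salary, by ease of commuting, and overall. They exhibit one formula guaranteeing that overall utility is *some* function of the other two (2012b, §6.2). The familiar picture of weighing reasons asks for more.

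> Each reason can be given a numerical scale that agrees with its ranking, in such a way that one option is at least as good as another just in case its numbers have at least as great a sum.

Which axioms on preference say that this picture is right? This is the representation problem of additive conjoint measurement. For finitely many options, the cancellation axioms of Scott (1964) answer it. For infinitely many, cancellation yields only a non-Archimedean representation (Narens, 1974). The classical theorems obtain real numbers from connectedness and continuity (Debreu, 1960), or from solvability and an Archimedean axiom (Krantz et al., 1971). But connectedness and solvability are not necessary for additivity. It is natural to hope that a better Archimedean axiom, or a countable list of them, would let us dispense with such assumptions.

We show that no such list exists. This is so even if each axiom may be countably long and may quantify universally over relations, and even if the options are just the pairs of natural numbers. We also give $\omega_1$ Archimedean axioms that are jointly necessary and sufficient whenever the rankings have real-valued utilities, however many options there are. So the least number of axioms is exactly $\aleph_1$.

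Earlier limitative results concern finite or first-order axiomatization (Scott and Suppes, 1958; Luce et al., 1990, Ch. 21). They leave room for cancellation schemes and Archimedean axioms. Jaffray (1974) and Fishburn (1992) give necessary and sufficient conditions for additivity on infinite sets. Our concern is with the logical form that any such characterization must have.

The transfinite closure of convex sets used below goes back to work of Nikodým and Klee (see Klee, 1956); for ordered vector spaces see also Emelyanov (2014). Sufficiency for countably many options is essentially due to Kannai (1963). The main new step is to encode arbitrary strict homogeneous linear inequalities with integer coefficients in a *total* preorder on a full product. Such a preorder must decide every comparison without revealing whether the inequalities have a common solution. We begin by recalling the logic.

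## 2 Language and semantics

### 2.1 Models

Fix $n\ge2$ and a countable signature $(\mathbb L,\mathbb U)$ in the sense of Osherson and Weinstein (2012b). We assume that the vocabulary $\mathbb L$ contains a unary predicate $P$, and that the family $\mathbb U$ of sets of reasons contains $\{1\},\dots,\{n\}$ and $\{1,\dots,n\}$. These indices are written $1,\dots,n$ and $*$, and $I=\{1,\dots,n,*\}$.

Formulas are those of first-order logic with identity, together with a binary connective $\succeq_X$ for each $X\in\mathbb U$. A *utility model* $\mathcal M=\langle D,\mathbb W,t,u,s\rangle$ consists of a domain $D$, a set $\mathbb W$ of worlds, an interpretation $t$ of $\mathbb L$ at each world, utilities $u_X:\mathbb W\to\mathbb R$, and a selection $s(w,A)\in A$ for each world $w$ and nonempty $A\subseteq\mathbb W$. Suppose that under a given assignment, $\theta$ and $\psi$ are true at just the worlds in $A$ and $B$. Then $\theta\succeq_X\psi$ is true at $w$ iff $A,B\ne\emptyset$ and $u_X(s(w,A))\ge u_X(s(w,B))$.

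### 2.2 Conditions

The *infinitary* formulas are obtained by also allowing countable conjunctions and disjunctions, with finitely many free variables.

**(1) Definition:** A *condition* is an expression $\forall Q_1Q_2\dots\theta$, where the $Q_j$ are countably many new predicates (possibly none) and $\theta$ is a closed infinitary formula of the enlarged signature. It holds at world $w$ of $\mathcal M$ iff $\theta$ is true at $w$ however the $Q_j$ are interpreted at the worlds of $\mathcal M$.

Cancellation and solvability axioms are conditions. So are "every strictly bounded standard sequence is finite," Dedekind completeness, and well-foundedness. What the definition leaves out is existential second-order quantification, as in "there are scales whose sum represents preference."

### 2.3 Profiles

**(2) Definition:**

(a) A *profile* is a set $O$ of *options* with total preorders $\succsim_i$, $i\in I$. It is *real* iff each $\succsim_i$ is represented by a real-valued function.

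(b) A *weak representation* is a family of functions $f_i:O\to\mathbb R$, $i\in I$, such that $f_*=f_1+\dots+f_n$ and $a\succsim_i b$ implies $f_i(a)\ge f_i(b)$.

(c) It is an *additive representation* iff also $a\succ_i b$ implies $f_i(a)>f_i(b)$. A profile is *additive* iff it has an additive representation.

A world $w$ of a utility model determines a real profile. The options are the values of $x$ for which $Px$ is true somewhere. We put $a\succsim_i b$ iff $Px\succeq_i Py$ is true at $w$ when $x,y$ are assigned $a,b$. The model is *additive at $w$* iff this profile is additive. For $n=2$, this means that the function $F$ of Osherson and Weinstein (2012b, §6.2) becomes addition, on the values that occur, after strictly increasing changes of the three scales.

## 3 Archimedean axioms

### 3.1 The axioms

Let a profile be given, and let $E$ be the rational vector space with basis $e_i(a)$, for $1\le i\le n$ and $a\in O$. Put $e_*(a)=e_1(a)+\dots+e_n(a)$. A *comparison* is a vector $e_i(a)-e_i(b)$ with $i\in I$ and $a\succsim_i b$. It is *strict* iff $a\succ_i b$.

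**(3) Definition:** Let $C_0$ be the set of nonnegative rational combinations of comparisons. Put
$$C_{\alpha+1}=\{v\in E\mid \text{for some } z\in E,\ \ kv+z\in C_\alpha \text{ for all integers } k\ge1\},$$
and take unions at limit ordinals. The axiom $\mathsf A_\alpha$ says that there is no strict comparison $c$ with $-c\in C_\alpha$.

By induction, the $C_\alpha$ increase with $\alpha$ and are *cones*: they are closed under addition and nonnegative rational multiples. They lie in the subspace $V=C_0-C_0$, as does every witness $z$, because $v=(2v+z)-(v+z)$. Passing to a subset of the options can only shrink $C_\alpha$. So each axiom is inherited by subprofiles.

Axiom $\mathsf A_0$ collects the cancellation axioms. Axiom $\mathsf A_1$ says that no fixed difference $z$ can be shown, by adding comparisons, to outweigh every multiple of a strict improvement. In particular it excludes infinite bounded standard sequences. In $\mathsf A_2$, the conclusions of infinitely many Archimedean arguments may serve as premises for another, and so on.

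**(4) Proposition:** For each $\alpha<\omega_1$, there is a closed infinitary formula that is true at a world iff its profile satisfies $\mathsf A_\alpha$.

PROOF: Restrict all quantifiers to options, using $Px\succeq_1Px$. For each formal rational combination $\eta$ of symbols $e_i(x)$, with $x$ a variable, we define a formula $\mathrm{Pos}_\alpha[\eta]$ saying that the value of $\eta$ lies in $C_\alpha$.

There are countably many ways to choose a formal sum $\sum_l r_l(e_{i_l}(y_l)-e_{i_l}(y_l'))$, with rationals $r_l\ge0$ and new variables, together with identities between variables that make this sum formally equal to $\eta$. For each choice, write that there are $y_l,y'_l$ satisfying the identities and the formulas $Py_l\succeq_{i_l}Py'_l$. Let $\mathrm{Pos}_0[\eta]$ be the disjunction over all choices. Next, let $\mathrm{Pos}_{\alpha+1}[\eta]$ be
$$\bigvee_{\zeta}\ \exists\bar y\ \bigwedge_{k\ge1}\mathrm{Pos}_\alpha[k\eta+\zeta],$$
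where $\zeta$ ranges over formal combinations in new variables $\bar y$. Take disjunctions at limits. The required formula is
$$\bigwedge_{i\in I}\forall xy\,\big(\mathrm{Pos}_\alpha[e_i(x)-e_i(y)]\rightarrow (Px\succeq_iPy)\big).\qquad\Box$$

### 3.2 The main theorem

Our negative results need only profiles of a very plain kind.

**(5) Definition:** A profile is *simple* iff:

(a) $O=\mathbb N^n$, and for $1\le i\le n$, $a\succsim_i b$ iff $a_i\ge b_i$;

(b) $\succsim_*$ is strictly increasing in each coordinate, and is indifferent between an option and any permutation of its coordinates;

(c) for each $a$, only finitely many $b$ have $a\succsim_* b$.

A simple profile is determined by $\succsim_*$, so it is a point of the Cantor space of binary relations on $\mathbb N^n$. Recall that an analytic set is *complete analytic* iff every analytic subset of Baire space is a continuous preimage of it. Such a set is not coanalytic, hence not Borel.

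**(6) Theorem:** Let $n\ge 2$.

(a) A profile is additive iff it is real and satisfies $\mathsf A_\alpha$ for every $\alpha<\omega_1$. Hence a utility model is additive at $w$ iff all these axioms hold at $w$.

(b) The additive simple profiles form a complete analytic set.

(c) No countable set of conditions holds at exactly the worlds at which utility models are additive. This remains so if attention is limited to countable models whose profiles are simple and satisfy $\mathsf A_0$.

(d) For every $\rho<\omega_1$, some simple profile satisfies $\mathsf A_\rho$ but not $\mathsf A_{\rho+1}$.

Part (a) is proved in Section 4. The other parts are proved in Section 6, using the construction of Section 5.

## 4 Sufficiency of the axioms

First observe that the axioms are necessary. An additive representation defines a $\mathbb Q$-linear map $f:E\to\mathbb R$ by $f(e_i(a))=f_i(a)$. It is nonnegative on $C_0$ and positive on strict comparisons. If $kf(v)+f(z)\ge0$ for all $k$, then $f(v)\ge0$. So $f$ is nonnegative on every $C_\alpha$, and every $\mathsf A_\alpha$ holds.

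### 4.1 Countable profiles

The following lemma is a version, for rational scalars, of the separation principle behind Kannai (1963). A proof is given in the Appendix.

**(7) Lemma:** Let $V$ be a countable rational vector space and $C$ a cone with $V=C-C$. Suppose that $v\in C$ whenever some $z$ has $kv+z\in C$ for all $k\ge1$. Then there is a $\mathbb Q$-linear $f:V\to\mathbb R$ that is nonnegative on $C$ and positive on $C\setminus(-C)$.

**(8) Proposition:** A countable profile that satisfies $\mathsf A_\alpha$ for all $\alpha<\omega_1$ is additive.

PROOF: Since $V$ is countable, $C_\alpha=C_{\alpha+1}$ for some $\alpha<\omega_1$. Apply Lemma (7) to $C_\alpha$, and extend $f$ linearly to $E$. By $\mathsf A_\alpha$, $f$ is positive on strict comparisons. So $f_i(a)=f(e_i(a))$ is an additive representation. $\Box$

### 4.2 Size of profiles

**(9) Proposition:** A real profile is additive if all its countable subprofiles are.

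PROOF: There is a countable $B\subseteq O$ such that for each $i\in I$:

(i) for every option $a$ there are $b,b'\in B$ with $b\succsim_i a\succsim_i b'$;

(ii) if $a\succ_i a'$, there are $b,b'\in B$ with $a\succsim_i b\succ_i b'\succsim_i a'$.

To see this, let $Y\subseteq\mathbb R$ be the range of a function representing $\succsim_i$. Take a countable dense subset of $Y$, the greatest and least members of $Y$ if they exist, and both members of every pair that is consecutive in $Y$. There are only countably many such pairs, since they bound disjoint open intervals. Put into $B$ one option for each value taken.

For finite $G\subseteq O$, let $K_G\subseteq(\mathbb R^B)^n$ consist of the restrictions to $B$ of weak representations of $B\cup G$. This set is closed. Indeed, suppose that a sequence of weak representations of $B\cup G$ converges pointwise on $B$. By (i), its values on $G$ are bounded. So a subsequence converges on $B\cup G$, and the limit is a weak representation.

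The space $(\mathbb R^B)^n$ has a countable base. Hence there are $G_0,G_1,\dots$ with $\bigcap_jK_{G_j}=\bigcap_GK_G$. Take an additive representation of the countable set $B\cup\bigcup_jG_j$, and let $h$ be its restriction to $B$. Then $h$ lies in every $K_G$.

For $a\notin B$ and $1\le i\le n$, clause (i) confines $f_i(a)$ to a fixed compact interval, in any weak representation $f$ that extends $h$. Consider the product of these intervals. Each inequality required of a weak representation defines a closed subset of the product. Any finitely many of these subsets intersect, because $h$ lies in every $K_G$. By Tychonoff's theorem, $h$ extends to a weak representation $f$ of $O$.

Finally, if $a\succ_i a'$ then (ii) gives $f_i(a)\ge h_i(b)>h_i(b')\ge f_i(a')$. $\Box$

Since the axioms pass to subprofiles, Theorem (6)a follows from Propositions (8) and (9). Note that the options were not assumed to form a Cartesian product.

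### 4.3 Best and worst options

The hierarchy collapses if each reason $i$ has a best option $b_i$ and a worst option $b_i'$. Put $z_0=\sum_{i=1}^n(e_i(b_i)-e_i(b'_i))$. Every $z\in V$ has $Mz_0-z\in C_0$ for some integer $M\ge1$. So $v\in C_{\alpha+1}$ iff $v+\varepsilon z_0\in C_\alpha$ for all rational $\varepsilon>0$. Applying this twice gives $C_2=C_1$. Thus $\mathsf A_1$ alone characterizes additivity for such real profiles. This is the usual order-unit argument (compare Paulsen and Tomforde, 2009).

## 5 Encoding inequalities in preferences

### 5.1 Patterns

An integer combination of the points of a set $S$ is *balanced* iff its coefficients sum to zero. It is *short* iff, in addition, their absolute values sum to at most $2n$. For $S\neq\emptyset$, the short vectors are just those of the form
$$a_1+\dots+a_n-b_1-\dots-b_n.$$
Their signs are all that can be seen by comparing $n$-tuples. Functions on $S$ are extended linearly to vectors.

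**(10) Definition:**

(a) A *pattern* is a finite set $S$ with a map $\sigma$ from its short vectors to $\{-1,0,1\}$, where $\sigma(0)=0$. A *realization* is a function $h:S\to\mathbb R$ with $\operatorname{sgn}h(c)=\sigma(c)$ for all short $c$.

(b) Let $(S^+,\sigma^+)$ be a pattern with $S\subsetneq S^+$ and $\sigma\subseteq\sigma^+$. Call the points of $S^+\setminus S$ *new*, and write $c'$ for the part of a vector $c$ that lies on new points. We call $(S^+,\sigma^+)$ an *end extension* iff:

- $\sigma^+(c)=1$ whenever $c$ is short and $c'$ is nonzero with no negative coefficient;
- $\sigma^+(a-b)\ne0$ whenever $a\ne b$ and at least one of $a,b$ is new.

The next lemma lets us introduce a real variable, and impose an inequality, without placing any further restriction on the values already present. Like Scott and Suppes (1958), we exploit the fact that many comparisons together can imply what no few of them imply.

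**(11) Lemma:** Let a pattern $(S,\sigma)$ be given.

(a) One can compute an end extension and a nonzero balanced vector $\xi$ on its new points with the following property. For every real $r$, every realization of $\sigma$ extends to a realization $h$ of $\sigma^+$ with $h(\xi)=r$.

(b) Given a nonzero balanced vector $L$ on $S$, one can compute an end extension with the following two properties. Every realization $h$ of $\sigma$ with $h(L)>0$ extends to a realization of $\sigma^+$. Moreover, $L$ is a sum of short vectors on $S^+$, one of sign $1$ and the rest of sign $0$.

PROOF: Both parts use the same device. We shall specify $S^+$ and a finite set $\mathcal R$ of vectors. Call a short vector $c$ *free* iff $c'$ is outside the rational span of $\{R'\mid R\in\mathcal R\}$.

Suppose that some $g:S^+\to\mathbb Q$ is zero on $S$, positive on new points, and zero on $\mathcal R$. These functions form a nonempty relatively open subset of the space of functions vanishing on $S$ and $\mathcal R$. For free $c$, the equation $g(c)=0$ defines a proper subspace of that space. So by search we can find such a $g$ that is nonzero on each of the finitely many free vectors. It vanishes on all other short vectors.

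Put $\sigma^+(c)=\operatorname{sgn}g(c)$ for free $c$. If $h:S^+\to\mathbb R$ gives the correct sign to every short vector that is not free, then $h+Mg$ realizes $\sigma^+$ for large $M$. It agrees with $h$ on $S$ and on $\mathcal R$. In both parts, every short $c$ involving exactly one or two new points will be free. Together with the positivity of $g$, this yields an end extension.

For (a), add $2n+2$ points $a_0,\dots,a_n,b_0,\dots,b_n$. Put $\xi=\sum a_j-\sum b_j$ and $\mathcal R=\{\xi\}$. The function equal to $1$ on every new point vanishes on $\xi$, so the device applies. A short vector involves at most $2n$ points, so it is free unless it lies on $S$, in which case it keeps its sign. Given a realization $h$ of $\sigma$, set $h(a_0)=r$, set $h=0$ on the other new points, and add $Mg$.

For (b), write $L=\sum_{j=1}^m(p_j-q_j)$ with $p_j,q_j\in S$, allowing repetition. Let $N=2m+2n^2$. Form the directed torus with vertex set $(\mathbb Z/N)^n$ and edges $v\to v+\delta_i$, where $\delta_1,\dots,\delta_n$ are the unit vectors. For $j=1,\dots,m$, delete the edge
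$$2j\delta_2\ \to\ 2j\delta_2+\delta_1 .$$
The remaining edges are the new points. For each vertex $v$, let $R_v$ be the sum of the remaining edges that leave $v$, minus the sum of those that enter $v$. Add $p_j$ to $R_v$ if $v$ is the tail of the $j$th deleted edge, and subtract $q_j$ if $v$ is its head. Let $\mathcal R$ consist of the $R_v$.

No vertex meets two deleted edges, and the origin meets none. So each $R_v$ is short, $R_v'$ involves at least $2n-1$ points, and $R_0=R'_0$ involves $2n$. Also,
$$\sum_vR_v=L.$$

The remaining graph is strongly connected. A deleted edge can be bypassed by one step in direction $2$, one in direction $1$, and $N-1$ more in direction $2$. Hence each edge lies on a directed cycle. Summing the indicator functions of such cycles gives a function that is positive on new points and zero on $S$ and $\mathcal R$. So the device applies.

The reason for using a torus is the following fact, proved in the Appendix.

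**(12)** If $c$ is short and not free, and $c'\ne0$, then $c'=\epsilon R'_v$ for a unique vertex $v$ and a unique $\epsilon=\pm1$.

For such $c$, both $c$ and $R_v$ have at most one occurrence of a point of $S$. So $c-\epsilon R_v$ is a short vector on $S$, and it is zero if $v=0$. Complete the definition of $\sigma^+$ by
$$\sigma^+(c)=\begin{cases}\sigma(c)&\text{if } c'=0,\\ \sigma(c-\epsilon R_v)&\text{if } c'=\epsilon R_v' \text{ with } v\ne0,\\ \epsilon&\text{if } c=\epsilon R_0.\end{cases}$$
Then $R_0$ has sign $1$ and every other $R_v$ has sign $0$. This gives the promised decomposition of $L$.

Now let $h$ realize $\sigma$, with $h(L)>0$. Choose a spanning tree of the underlying undirected graph, rooted at $0$, and give the value $0$ to edges outside it. Work from the leaves toward the root. At each $v\neq0$, choose the value of the edge joining $v$ to its parent so that $h(R_v)=0$. Then $h(R_0)=h(L)>0$, so $h$ gives the correct sign in all three cases. Adding $Mg$ finishes the proof. $\Box$

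### 5.2 Trees

By a *tree* we mean a nonempty set $T$ of finite sequences of natural numbers, closed under initial segments. A *branch* is an infinite sequence whose finite initial segments all lie in $T$. For every finite sequence $\nu$, take variables $x_\nu,y_\nu$. We associate with $T$ the following inequalities, for all $\nu$ and all $k\ge1$.

**(13)**
$$x_\emptyset>0,\qquad\qquad y_\nu+k\Big(\sum_{j<k,\ \nu j\in T}x_{\nu j}\ -\ x_\nu\Big)>0 .$$

Label the second inequality $(\nu,k)$. Fix a computable list of all the variables and inequalities, in an order independent of $T$. We require that $x_\emptyset$ precede the first inequality of (13), and that $x_\nu$, $y_\nu$ and all $x_{\nu j}$ with $j<k$ precede $(\nu,k)$.

Starting from the empty pattern, build a pattern $(S_l,\sigma_l)$ by treating the first $l$ items of the list in turn. For a variable, use Lemma (11)a, and thereafter identify the variable with the vector $\xi$. For an inequality, use Lemma (11)b, with $L$ its left side. This $L$ is nonzero because distinct variables have disjoint supports. Let $(S,\sigma)=(S_\infty,\sigma_\infty)$ be the union. Repeated use of the lemma shows the following.

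**(14)** Let $l\le l'\le\infty$, and let $h$ realize $\sigma_l$. Suppose that an assignment of reals to the variables agrees with $h$ on those among the first $l$ items, and satisfies the inequalities among the first $l'$ items. Then $h$ extends to a realization of $\sigma_{l'}$ that agrees with the assignment on the variables among the first $l'$ items.

Any finite part of (13) is satisfied by making every $x_\nu$ equal to $1$ and every $y_\nu$ large. So $\sigma_l$ has a realization for every finite $l$.

Define a profile $\Pi_T$ on $S^n$ by
$$a\succsim_ib\ \text{ iff }\ \sigma(a_i-b_i)\ge0,\qquad\quad a\succsim_*b\ \text{ iff }\ \sigma\Big(\sum_ia_i-\sum_ib_i\Big)\ge0 .$$
On each $S_l^n$, these relations are represented additively by a realization of $\sigma_l$. So they are total preorders, they satisfy $\mathsf A_0$, and $\succsim_*$ is symmetric and strictly increasing.

Because we used end extensions, $S$ is linearly ordered and each $S_l$ is an initial segment. Likewise, each option in $S_l^n$ is strictly below every option outside $S_l^n$ under $\succsim_*$. Identify $S$ with $\mathbb N$ in increasing order. Then $\Pi_T$ is simple. Each step consults only finitely much of $T$, so the map $T\mapsto\Pi_T$ is computable and hence continuous.

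For a finite or infinite sequence $\tau$, we use the following assignment.

**(15) Definition:** If $\nu$ is a proper initial segment of $\tau$, and $j$ is the next term of $\tau$, then the *$\tau$-assignment* puts $x_\nu=1$ and $y_\nu=j+1$. For all other $\nu$ it puts $x_\nu=0$ and $y_\nu=1$.

**(16) Proposition:** The following are equivalent.

(a) $T$ has a branch.

(b) The relation $\succsim_*$ of $\Pi_T$ is represented by $h(a_1)+\dots+h(a_n)$ for some $h:\mathbb N\to\mathbb R$.

(c) $\Pi_T$ is additive.

PROOF: Let $\tau$ be a branch. We check that the $\tau$-assignment satisfies (13). Certainly $x_\emptyset>0$. If $\nu$ is off the branch, the left side of $(\nu,k)$ is $1$. If $\nu j$ is on the branch, the left side is $j+1-k$ for $k\le j$, and $j+1$ for $k>j$. So by (14), $\sigma$ has a realization, which gives (b).

In (b), $h$ must be strictly increasing. So (b) implies (c).

Assume (c). The representing functions have the form $f_i(a)=h_i(a_i)$. Symmetry gives $h_i(p)+h_1(q)=h_i(q)+h_1(p)$ for all $p,q$. So each $h_i-h_1$ is constant, and $h=h_1$ realizes $\sigma$. By the last clause of Lemma (11)b, the numbers $h(x_\nu),h(y_\nu)$ satisfy (13).

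Suppose that $\nu\in T$ and $h(x_\nu)>0$. If $h(x_{\nu j})\le0$ for all $\nu j\in T$, then $h(y_\nu)>k\,h(x_\nu)$ for all $k$, which is impossible. So some child $\nu j\in T$ has $h(x_{\nu j})>0$. Starting from $\emptyset$, we obtain a branch. $\Box$

## 6 Limits of axiomatization

### 6.1 Countable sets of conditions

PROOF OF THEOREM (6)b: Simplicity is a Borel property. So is the relation between a simple profile and an additive representation of it. Hence the additive simple profiles form an analytic set. The trees that have a branch form a complete analytic set (Kechris, 1995, Theorem 27.1). Proposition (16) reduces the latter set continuously to the former. $\Box$

PROOF OF THEOREM (6)c: We build a model $\mathcal M_T$ with $D=\mathbb W=\mathbb N^n$. Put $t(w,P)=\{w\}$ and $u_i(w)=w_i$. Let $u_*(w)$ be the number of options strictly below $w$ under $\succsim_*$ in $\Pi_T$. Let $s(w,A)$ be the first member of $A$ in a fixed enumeration of $\mathbb W$. Interpret the rest of the signature in some way independent of $T$. The profile at every world is then $\Pi_T$.

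Consider a condition $\forall Q_1Q_2\dots\theta$. Interpretations $J$ of the new predicates form a compact metrizable space. For each subformula of $\theta$, each assignment and each world, the set of pairs $(T,J)$ making it true is Borel. This follows by induction on formulas. Atomic formulas give clopen sets. Negation, countable connectives, and quantification over the countable set $D$ preserve Borel sets. Finally, $\psi\succeq_X\chi$ holds iff there are worlds $v,v'$ such that $v$ is the first to satisfy $\psi$, $v'$ is the first to satisfy $\chi$, and $u_X(v)\ge u_X(v')$. This too defines a Borel set.

So the set of $T$ for which a given condition holds at a fixed world of $\mathcal M_T$ is coanalytic. The same is true for a countable set of conditions, since coanalytic sets are closed under countable intersection. But the trees with a branch do not form a coanalytic set. Now apply Proposition (16). $\Box$

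### 6.2 The Archimedean hierarchy

PROOF OF THEOREM (6)d: In a tree without branches, define $\operatorname{rk}\nu=\sup\{\operatorname{rk}(\nu j)+1\mid\nu j\in T\}$. Choose $T$ with $\operatorname{rk}\emptyset=\rho$ such that, whenever $\beta<\operatorname{rk}\nu$, infinitely many children of $\nu$ have rank at least $\beta$. Such a tree is built by recursion: attach to a root infinitely many copies of the tree for each $\beta<\rho$. We show that $\Pi_T$ satisfies $\mathsf A_\rho$ but not $\mathsf A_{\rho+1}$.

We first transfer the axioms to vectors on $S$. Let $H_0$ be the rational cone generated by the short vectors of sign $0$ or $1$. Define $H_\alpha$ from it by the recursion in Definition (3). Let $\pi$ be the linear map sending $e_i(a)$ to the point $a_i$. It maps the comparisons onto the generators of $H_0$, and the strict comparisons onto the short vectors of sign $1$. Thus $\pi V=H_0-H_0$.

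Let $Z\subseteq C_0$ be the subspace spanned by the comparisons that come from indifferences. Modulo $Z$, the vector $e_i(a)$ depends only on $i$ and $a_i$; write it $[a_i]_i$. Symmetry gives $[p]_i-[q]_i\equiv[p]_1-[q]_1$. So every $v\in V$ is congruent to the image of $\pi v$ under $p\mapsto[p]_1$. Hence the kernel of $\pi$ on $V$ lies in $Z$.

It follows that for $v\in V$ we have $v\in C_0$ iff $\pi v\in H_0$. By induction, $v\in C_\alpha$ iff $\pi v\in H_\alpha$, since every witness on the right lies in $\pi V$. So $\mathsf A_\alpha$ says that no short $c$ of sign $1$ has $-c\in H_\alpha$.

*Failure of $\mathsf A_{\rho+1}$.* We show by induction on rank that $-x_\nu\in H_{\operatorname{rk}\nu+1}$ for $\nu\in T$. For each child $\nu j$, the inductive hypothesis gives $-x_{\nu j}\in H_{\operatorname{rk}\nu}$. The left side of $(\nu,k)$ lies in $H_0$, by Lemma (11)b. Adding, we get $y_\nu-kx_\nu\in H_{\operatorname{rk}\nu}$ for all $k$, as required.

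In particular, $-x_\emptyset\in H_{\rho+1}$. By Lemma (11)b, $x_\emptyset$ is the sum of a short $c$ of sign $1$ and a member of $H_0$. So $-c\in H_{\rho+1}$.

*Truth of $\mathsf A_\rho$.* Call $\tau\in T$ *fresh at $l$* iff no variable among the first $l$ items is indexed by $\tau$ or an extension of $\tau$. In that case the $\tau$-assignment satisfies the inequalities among the first $l$ items. The calculation is the one in Proposition (16), since none of these inequalities involves $x_\tau$. We prove the following by induction on $\alpha$.

**(17)** Let $\tau$ be fresh at $l$, with $\operatorname{rk}\tau\ge\alpha$. Let $h$ realize $\sigma_l$ and agree with the $\tau$-assignment on the variables among the first $l$ items. Then $h(v)\ge0$ for every $v\in H_\alpha$ that lies on $S_l$.

Suppose $\alpha=0$. Then $v$ is a nonnegative combination of short vectors of nonnegative sign, all on some $S_{l'}$ with $l\le l'<\infty$. Alter the $\tau$-assignment by putting $x_\tau=1$ and making $y_\tau$ large. The result satisfies the inequalities among the first $l'$ items. It still agrees with $h$, because $\tau$ is fresh at $l$. By (14), $h$ extends to a realization of $\sigma_{l'}$. So $h(v)\ge0$.

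The limit case is immediate. Suppose $\alpha=\beta+1$, and $kv+z\in H_\beta$ for all $k$. Choose a finite $l'\ge l$ such that $z$ lies on $S_{l'}$. Infinitely many children of $\tau$ have rank at least $\beta$, so one of them, say $\tau'$, is fresh at $l'$. The $\tau'$-assignment differs from the $\tau$-assignment only at $x_\tau$ and $y_\tau$. By (14), $h$ extends to a realization of $\sigma_{l'}$ that agrees with the $\tau'$-assignment. The inductive hypothesis gives $k\,h(v)+h(z)\ge0$ for all $k$. So $h(v)\ge0$, proving (17).

Now suppose that $c$ is short, $\sigma(c)=1$, and $-c\in H_\rho$. The least $\alpha$ with $-c\in H_\alpha$ is not a limit. Nor is it $0$, since $\mathsf A_0$ holds. So there are $\beta<\rho$ and $z$ with $z-kc\in H_\beta$ for all $k$.

Choose $l$ such that $c$ and $z$ lie on $S_l$. Choose a child $\tau$ of the root that is fresh at $l$ and has rank at least $\beta$. By (14), some realization $h$ of $\sigma_l$ agrees with the $\tau$-assignment. Then (17) gives $h(z)\ge k\,h(c)$ for all $k$. This contradicts $h(c)>0$. $\Box$

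### 6.3 Other kinds of measurement

The construction also applies to expected utility and to the measurement of differences. The latter is the theory for which Scott and Suppes (1958) obtained their limitative result. It shows, too, that additive scales can be far more complicated than the preferences they represent.

**(18) Corollary:**

(a) For each $n\ge2$, the total preorders on $\mathbb N^n$ that are represented by an expected utility $\sum_ip_ih(a_i)$, for some probability vector $p$ and some $h:\mathbb N\to\mathbb R$, form a complete analytic set.

(b) The four-place relations on $\mathbb N$ of the form $h(a)-h(b)\ge h(c)-h(d)$, for some $h:\mathbb N\to\mathbb R$, form a complete analytic set.

(c) Some computable simple profile is additive but has no hyperarithmetic additive representation.

PROOF: The sets in (a) and (b) are projections of Borel sets, so they are analytic.

For (a), clause (16)b gives an expected utility with equal probabilities. Conversely, an expected utility for the relation $\succsim_*$ of $\Pi_T$ gives (16)c, since strict monotonicity makes each $p_ih$ strictly increasing.

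For (b), take $n=2$, and relate $a,b,c,d$ iff $(a,d)\succsim_*(c,b)$ in $\Pi_T$. This relation has the stated form iff (16)b holds.

For (c), use Kleene's theorem that some computable tree $T$ has a branch but no hyperarithmetic branch (see Rogers, 1967, Ch. 16). Then $\Pi_T$ is computable and additive. From rational approximations to any additive representation we can compute a branch. As in the proof of Proposition (16), we search at each node for a child with $h(x_{\nu j})>0$. $\Box$

One formula says that overall utility is a function of the separate utilities, whereas $\aleph_1$ conditions are needed to say that the function is a sum. We have not settled what happens for other ways of combining reasons.

**(19) Open Question:** Replace the sum in Definition (2) by a fixed continuous, nondecreasing $F:\mathbb R^n\to\mathbb R$. For which $F$ is representability in utility models characterized by countably many conditions?

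## Appendix

### Proof of Lemma (7)

Enumerate $C$ as $c_1,c_2,\dots$, with repetitions if necessary. Let $V_m$ be the rational span of $c_1,\dots,c_m$, and let $W_m$ be its real span in $V\otimes_{\mathbb Q}\mathbb R$. Let $K_m$ be the closure of $C\cap V_m$ in $W_m$. This is a closed convex cone. Choose a basis of $V_m$ among $c_1,\dots,c_m$, and let $B_m$ be the set of its strictly positive real combinations. Then $B_m$ is open in $W_m$, $B_m\cap V_m\subseteq C$, and $B_m\subseteq K_m$.

First, $K_m\cap V_m\subseteq C$. Let $v\in K_m\cap V_m$, and fix $z\in B_m\cap V_m$. For each $k$, choose $c\in C\cap V_m$ so near $kv$ that $z+kv-c\in B_m$. Then $kv+z\in C$. By hypothesis, $v\in C$.

Second, $K_{m+1}\cap W_m=K_m$. One inclusion is clear. If $v$ is in the left side, then $v+B_m\subseteq K_{m+1}$. By the previous paragraph, the points of $V_m$ in $v+B_m$ lie in $C$. They come arbitrarily close to $v$, so $v\in K_m$.

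Let $K_m^*$ be the cone of real linear functionals on $W_m$ that are nonnegative on $K_m$. Let $r$ restrict functionals from $W_{m+1}$ to $W_m$. The points of $W_m$ at which every member of $rK_{m+1}^*$ is nonnegative form the set $K_{m+1}\cap W_m=K_m$. By the bipolar theorem, $K_m^*$ is therefore the closure of $rK^*_{m+1}$.

In finite dimensions, a nonempty convex set has nonempty relative interior, it has the same relative interior as its closure, and linear maps commute with taking relative interiors (Rockafellar, 1970, Theorems 6.2, 6.3 and 6.6). Hence
$$\operatorname{ri}K_m^*=r(\operatorname{ri}K_{m+1}^*).$$
So we can choose $f_m\in\operatorname{ri}K_m^*$, each extending the last. Their union restricts to a linear map $f$ on $V$ that is nonnegative on $C$.

Let $c\in C\cap V_m$ with $-c\notin C$. Then $-c\notin K_m$, so some $g\in K_m^*$ has $g(c)>0$. For small $\varepsilon>0$ we have $f_m-\varepsilon g\in K^*_m$. Therefore $f(c)\ge\varepsilon g(c)>0$. $\Box$

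### Proof of (12)

Write $c'=\sum_v\lambda(v)R'_v$. The coefficient of an undeleted edge $v\to w$ is $\lambda(v)-\lambda(w)$. Call the edge *active* iff this is nonzero. Since $c$ is short, at most $2n$ edges are active.

A *line* in direction $i$ is a set of $N$ vertices obtained by fixing all coordinates but the $i$th. Call a line *broken* iff one of its edges was deleted. Broken lines have direction $1$. They differ from one another only in the second coordinate, whose values on them are $2,4,\dots,2m$.

If $\lambda$ is nonconstant on a line, then the line has at least two active edges if it is unbroken, and at least one if it is broken. Distinct lines share no edge. So $\lambda$ is nonconstant on at most $2n$ lines.

The fixed coordinates of these lines take at most $2n(n-1)<N$ values. Choose $z\in\mathbb Z/N$ different from all of them. For each $i$, $\lambda$ is constant on every line inside the hyperplane $\{v\mid v_i=z\}$, hence on the whole hyperplane. These $n$ hyperplanes share the vertex $(z,\dots,z)$. Since $\sum_vR_v'=0$, we may subtract a constant from $\lambda$ and assume that it vanishes on all of them. Every line meets one of the hyperplanes. So $\lambda$ is nonconstant on every line that meets $U=\{v\mid\lambda(v)\ne0\}$.

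Suppose that $U$ contains distinct vertices $v,w$. At least $2n-1$ lines pass through $v$ or $w$, and at most two of them are broken. They supply at least $4n-3$ active edges, unless there are exactly $2n-1$ lines and two are broken.

In that remaining case we have counted $4n-4$ active edges. The vertices $v,w$ lie on different broken lines and on a common line $\ell$. So $\ell$ has direction $2$, and $v,w$ are not adjacent on it. If $\ell$ contains a third vertex of $U$, the line in direction $1$ through that vertex supplies a further active edge. If it does not, then $\ell$ has four active edges, of which we counted only two.

In every case there are at least $4n-3>2n$ active edges, a contradiction. Since $c'\ne0$, it follows that $U$ consists of a single vertex $v$, and $c'=\lambda(v)R_v'$. The vector $R'_v$ has at least $2n-1$ nonzero coefficients, each $\pm1$. So $\lambda(v)$ is an integer with $|\lambda(v)|(2n-1)\le2n$, whence $\lambda(v)=\pm1$. Finally, $v$ is the only vertex common to all the edges in $c'$, which gives uniqueness. $\Box$

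## References

G. Debreu. Topological methods in cardinal utility theory. In K. J. Arrow, S. Karlin and P. Suppes, editors, *Mathematical Methods in the Social Sciences*, pages 16–26. Stanford University Press, 1960.

E. Yu. Emelyanov. Archimedeanization of ordered vector spaces. arXiv:1406.3657, 2014.

P. C. Fishburn. A general axiomatization of additive measurement with applications. *Naval Research Logistics*, 39:741–755, 1992.

J.-Y. Jaffray. On the extension of additive utilities to infinite sets. *Journal of Mathematical Psychology*, 11:431–452, 1974.

Y. Kannai. Existence of a utility in infinite dimensional partially ordered spaces. *Israel Journal of Mathematics*, 1:229–234, 1963.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

V. L. Klee. Iteration of the "lin" operation for convex sets. *Mathematica Scandinavica*, 4:231–238, 1956.

D. H. Krantz, R. D. Luce, P. Suppes and A. Tversky. *Foundations of Measurement*, volume I. Academic Press, 1971.

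R. D. Luce, D. H. Krantz, P. Suppes and A. Tversky. *Foundations of Measurement*, volume III. Academic Press, 1990.

L. Narens. Minimal conditions for additive conjoint measurement and qualitative probability. *Journal of Mathematical Psychology*, 11:404–430, 1974.

D. Osherson and S. Weinstein. Preference based on reasons. *The Review of Symbolic Logic*, 5(1):122–147, 2012a.

D. Osherson and S. Weinstein. Quantified preference logic. arXiv:1208.2921, 2012b.

V. I. Paulsen and M. Tomforde. Vector spaces with an order unit. *Indiana University Mathematics Journal*, 58:1319–1359, 2009.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

D. Scott. Measurement structures and linear inequalities. *Journal of Mathematical Psychology*, 1:233–247, 1964.

D. Scott and P. Suppes. Foundational aspects of theories of measurement. *Journal of Symbolic Logic*, 23:113–128, 1958.
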